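# The Complexity of Realizable Transductive Learning with Two Jointly Trained Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that knows $T$ instances and a class of $N$ hypotheses can predict realizable labels with at most $\log_2N$ mistakes. Wu recently showed that $\Omega(\sqrt{T\log N})$ mistakes can be forced if the class is available only through polynomially many empirical risk minimization (ERM) queries. *Does this barrier remain when the oracle fits two hypotheses at once, with a penalty for disagreement?* We show that it does not. Polynomially many such queries suffice for $\exp(O(\sqrt{\log T\log\log N}))$ expected mistakes. For classes of quasi-polynomial size, the second hypothesis therefore lowers the bound from nearly $\sqrt T$ to $T^{o(1)}$. Our learner needs only the set of instances, not their order. In that model we prove a matching lower bound, up to the constant in the exponent, whenever $\log\log N\ge(\log T)^{1/3}$. In particular, for $N=2^{\lfloor T^\beta\rfloor}$ the optimal number of mistakes is $T^{\Theta(\sqrt\beta)}$. The lower bound rests on an absorption lemma, which controls a sparse random perturbation against exponentially many additive tests at once.

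## 1 Introduction

A transductive online learner receives $T$ instances in advance and then predicts their labels one at a time. In the model of Ben-David, Kushilevitz and Mansour (1997) it is also told the order of the instances. In the model of Kakade and Kalai (2005) it is not. In either case the hypothesis class is a set $\mathcal H\subseteq\{\pm1\}^T$, and the labels are *realizable* if they form some $h^\star\in\mathcal H$. If $|\mathcal H|\le N$, halving makes at most $\log_2N$ mistakes (Littlestone, 1988).

Wu (2026) proved that an ERM oracle cannot support anything close to this guarantee, even when the order is known. For fixed $\beta\in(0,1)$ and $N=2^{\lfloor T^\beta\rfloor}$, a learner with polynomially many weighted-ERM queries makes $\Omega_\beta(\sqrt{T\log N})$ expected mistakes on some class (his Theorem 1.1). For every $\eta>0$, it can be forced to make $T^{1/2-\eta}$ mistakes with $\log N$ only polylogarithmic in $T$ (his Theorem 8.1).

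These classes conceal a tight cluster of hypotheses behind a much smaller set of scattered ones. An objective that scores one hypothesis at a time cannot tell whether that hypothesis has close neighbors. An objective that scores two hypotheses can. This suggests our question: *how many mistakes are needed if two hypotheses may be trained jointly?*

**The pair oracle.** A query consists of functions $\xi_t:\{\pm1\}^2\to\mathbb R$ for $t\in[T]$. The oracle returns the lexicographically first pair $(h,h')\in\mathcal H^2$ that maximizes
$$\xi(h,h')=\sum_{t=1}^T\xi_t(h_t,h'_t).$$
Up to a constant, every such objective has the form
$$w\cdot h+w'\cdot h'-\sum_t\mu_t\mathbf 1\{h_t\ne h'_t\}.\tag{1}$$
For $\mu=0$ this is two separate weighted-ERM queries. For $\mu\ge0$ it is co-regularized ERM: each hypothesis has its own loss, and the two pay for disagreeing.

**The main results.** Let $M_T$ be the number of mistakes. We write $\log$ for $\log_2$.

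**Theorem 1.1 (Upper bound).** *For $T\ge2$ and $4\le N\le2^T$, there is a randomized learner making $T^{O(1)}$ pair queries such that, for every class of at most $N$ hypotheses, every target and every order,*
$$\mathbb E M_T\le\exp\bigl(O(\sqrt{\log T\,\log\log N})\bigr).$$
*The learner need not know the order. It uses only penalties $\mu\ge0$ and works with any tie-breaking rule.*

**Theorem 1.2 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Fix $C>0$, let $T$ be sufficiently large, and let $(\log T)^8\le\log N\le T$. For every randomized learner that makes at most $T^C$ pair queries and is not told the order, there are a class of at most $N$ hypotheses, a target and an order for which*
$$\mathbb E M_T\ge\exp\Bigl(c\min\bigl\{\sqrt{\log T\,\log\log N},\ (\log\log N)^2\bigr\}\Bigr).$$

The two bounds agree up to the constant in the exponent once $\log\log N\ge(\log T)^{1/3}$. For $N=2^{\lfloor T^\beta\rfloor}$ and unknown order, we obtain the following comparison. The constants in $\Theta(\sqrt\beta)$ are absolute.

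| Access to the class | Optimal expected mistakes |
|---|---|
| Polynomially many ERM queries | $\Omega_\beta(T^{(1+\beta)/2})$ (Wu, 2026) |
| Polynomially many pair queries | $T^{\Theta(\sqrt\beta)}$ |
| Explicit | $\Theta(T^\beta)$ |

Theorem 1.1 also applies in Wu's known-order model, where it gives $T^{o(1)}$ mistakes whenever $\log N=T^{o(1)}$. We prove Theorem 1.2 only for unknown order.

**How the proofs work.** The learner's potential is the expected optimum of a random objective on pairs. The objective penalizes disagreement everywhere and rewards it on a sparse random set. Call an instance *contested* if a nearly optimal pair often disagrees on it. Only a $1/B$ fraction of the instances are contested, where $B$ is a parameter, and the learner handles them recursively.

On any other instance, the best pairs for the two labels cannot be both close together and nearly optimal. Otherwise, exchanging their members would produce a nearly optimal pair that disagrees there. A weak Gaussian term separates the scores of distant pairs, so a mistake lowers the potential. On $D$ instances this gives the recurrence
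$$M(D)\le B(\log N)^{O(1)}+O(\log N)\,M(D/B).$$

For the lower bound we follow Wu's plan. We concatenate $m$ copies of an inner problem and hide the later copies behind decoys. The decoys must now include close pairs. They must also carry the current inner problem, which creates new pairs that have to be hidden in turn. Left unchecked, this would multiply $\log N$ by $m$.

Two devices prevent that growth. If two decoys are far apart, the absorption lemma shows that their inner hypotheses can be ignored. If they are close, we repeat the inner coordinates so that different inner hypotheses push them far apart. Level $\ell$ of the recursion then multiplies the mistakes by $m$, the logarithmic class size by about $7$, and the number of instances by $m^{O(\ell)}$. After $J$ levels we have about $m^J$ mistakes on $m^{O(J^2)}$ instances.

**Related work.** The closest work is Wu (2026), which also asks in general terms what further oracle capabilities would restore logarithmic mistake bounds. For ordinary ERM and known order, random playout attains $O(\sqrt{T\log N})$ mistakes (Cesa-Bianchi and Shamir, 2011). We know of no published mistake bound for the pair oracle beyond those inherited from ERM. Section 8 gives further comparisons and the sources of our techniques.

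**Organization.** Section 2 fixes the model. Sections 3 and 4 prove Theorem 1.1. Section 5 proves the absorption lemma, Section 6 constructs the decoys, and Section 7 proves Theorem 1.2.

## 2 Model and conventions

**Protocol.** The class $\mathcal H$, the target $h^\star\in\mathcal H$ and an ordering of $[T]$ are fixed in advance. The learner knows $T$ and $N$. In each round it sees the next instance $t$, makes adaptive queries, predicts a sign, and observes $h^\star_t$. It has no other access to $\mathcal H$. Query budgets hold on every transcript, which can be arranged by truncation.

**Distributional lower bounds.** We draw the class, target and order from a distribution known to the learner. Averaging then yields a fixed hard instance for each learner. It suffices to specify an initial segment of the order.

**Notation and standard tools.** We write $d(\cdot,\cdot)$ for Hamming distance. We use the Hoeffding and Chernoff bounds, and the bound $\sqrt{2\ln k}$ on the expected maximum of $k$ standard Gaussians. We also use the Berry–Esseen theorem in the following form. If a sum of independent variables has standard deviation $s$ and each term is within $b$ of its mean, then the distribution function of the standardized sum is within $b/s$ of the standard normal one.

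## 3 A potential for pairs

Let $L=\ln N\ge1$ and $B\ge2$. Fix a set $R\subseteq[T]$ of size $D>512LB$, and put $p=32LB/D\le1/16$. In this section all inner products and distances are restricted to $R$.

Independently for each $t\in R$, draw $g_t\sim\mathcal N(0,1/D)$ and $s_t\in\{-1,0,1\}$ with $\mathbb P(s_t=1)=\mathbb P(s_t=-1)=p$. Define
$$\Xi(h,h')=g\cdot h+s\cdot(h'-h)-8p\,d(h,h').\tag{2}$$
For nonempty $V\subseteq\mathcal H$, let $Z(V)$ be the maximum of $\Xi$ over $V^2$. Let $Z_t(V)$ be its maximum over pairs with $h_t\ne h'_t$, or $-\infty$ if there is no such pair. Set
$$\Phi(V)=\mathbb E Z(V),\qquad q_t(V)=\mathbb P\bigl(Z_t(V)\ge Z(V)-1\bigr).$$
The potential $\Phi$ cannot increase when $V$ shrinks.

**Lemma 3.1 (Few contested instances).** *We have $0\le\Phi(V)\le10L$. At most $D/B$ instances $t\in R$ satisfy $q_t(V)\ge1/4$.*

*Proof.* Say that a pair *collects* $t$ if $s_t(h'_t-h_t)=2$, and let $A$ be the number of instances it collects. For a fixed pair at distance $d$, the variable $A$ is binomial with parameters $d$ and $p$. Hence $\mathbb Ee^{A-2pd}\le1$. There are at most $e^{2L}$ pairs, so Jensen's inequality gives
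$$\mathbb E\max_{V^2}(A-2pd)\le2L.$$
A maximizer $(h,h')$ of $\Xi$ scores at least as much as $(h,h)$, so it satisfies $2A\ge8pd$. For this pair $A\le2(A-2pd)$, and therefore
$$\mathbb EA\le4L.\tag{3}$$
It follows that $\Phi(V)\le\sqrt{2L}+8L\le10L$. A fixed pair $(h,h)$ has mean score zero, so $\Phi(V)\ge0$.

Now suppose $q_t(V)\ge1/4$. Conditional on $s_t=0$, the event $Z_t(V)\ge Z(V)-1$ has probability at least $1/4-2p\ge1/8$. Fix the other randomness so that this event holds. One of the two nonzero values of $s_t$ raises the score of a nearly optimal pair by $2$. No pair gains unless it collects $t$, so for that value of $s_t$ every maximizer collects $t$.

Thus the maximizer collects $t$ with probability at least $p/8$. By (3), there are at most $32L/p=D/B$ such instances. ∎

The next lemma shows that the Gaussian term separates the scores of distant hypotheses.

**Lemma 3.2 (Winner gap).** *Let $W\subseteq\{\pm1\}^R$ satisfy $1\le|W|\le e^L$, and let $o:W\to\mathbb R$ be fixed. With probability at least $0.9$ over $g$, some $a\in W$ satisfies*
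$$g\cdot a+o(a)\ge g\cdot b+o(b)+\frac{d(a,b)}{10D\sqrt L}\qquad\text{for all }b\in W.$$

*Proof.* Let $a(g)$ be the maximizer of $g\cdot a+o(a)$, which is almost surely unique. Put $\tau=1/(20\sqrt L)$. The map $g\mapsto g+\tau a(g)/D$ increases the lead of $a(g)$ over each $b$ by $2\tau\,d(a(g),b)/D$. Every point of its image therefore has the required property.

The map preserves the maximizer, so it is an injective piecewise translation. By the formula for the Gaussian density and Jensen's inequality, its image has probability
$$\mathbb E\exp\bigl(-\tau\,g\cdot a(g)-\tau^2/2\bigr)\ge\exp\bigl(-\tau\sqrt{2L}-\tau^2/2\bigr)>0.9.\qquad∎$$

**Lemma 3.3 (Progress on uncontested instances).** *Let $V\subseteq V_0\subseteq\mathcal H$ satisfy $\Phi(V)\ge\Phi(V_0)-1/20$, and let $t\in R$ satisfy $q_t(V_0)\le1/2$. If both sets $V^\pm=\{h\in V:h_t=\pm1\}$ are nonempty, then*
$$\min\{\Phi(V^+),\Phi(V^-)\}\le\Phi(V)-\gamma,\qquad\gamma=\frac1{40000\,BL^{3/2}}.$$

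*Proof.* Consider three events.

1. $Z_t(V_0)<Z(V_0)-1$. This has probability at least $1/2$.
2. $Z(V)\ge Z(V_0)-1/2$. By Markov's inequality, this has probability at least $0.9$.
3. The conclusion of Lemma 3.2 holds for the restriction of $V$ to $R$, with $o(h)=\max_{h'\in V}[s\cdot(h'-h)-8p\,d(h,h')]$. Conditioning on $s$ shows that this has probability at least $0.9$.

All three hold with probability at least $0.3$. Assume that they do. The first two give $Z_t(V)\le Z(V)-1/2$.

Let $(a,a')$ and $(b,b')$ attain $Z(V^+)$ and $Z(V^-)$, and put
$$\Delta=2Z(V)-Z(V^+)-Z(V^-).$$
The third event and the triangle inequality give $d(a,b)\le10D\sqrt L\,\Delta$.

The exchanged pairs $(b,a')$ and $(a,b')$ both disagree at $t$. The exchange preserves the sum of the linear terms in (2), and it changes each of the two distances by at most $d(a,b)$. Hence
$$2Z(V)-1\ge\Xi(b,a')+\Xi(a,b')\ge2Z(V)-\Delta-16p\,d(a,b).$$
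Since $pD=32LB$, this yields $\Delta\ge1/(1+5120BL^{3/2})$.

The variable $\Delta$ is always nonnegative. Therefore
$$2\Phi(V)-\Phi(V^+)-\Phi(V^-)=\mathbb E\Delta\ge\frac{0.3}{5121\,BL^{3/2}}\ge2\gamma.\qquad∎$$

## 4 Recursion on the contested instances

The procedure $\mathsf{Learn}(R)$ is consulted only on instances in $R$. Throughout, $V$ denotes the set of hypotheses consistent with all labels seen so far, including those outside $R$.

If $|R|\le512LB$, the procedure predicts arbitrarily. Otherwise it uses the potential of Section 3 for $R$. It estimates values of $\Phi$ to within $\gamma/4$ and values of $q_t$ to within $1/8$; hats denote the estimates. On instance $t$ it acts as follows.

1. If this is its first round, or if $\widehat\Phi(V)<\widehat\Phi(V_0)-1/30$, it begins a new *epoch*. It sets $V_0=V$ and $R'=\{i\in R:\widehat q_i(V_0)\ge3/8\}$, and starts a fresh copy of $\mathsf{Learn}(R')$.
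2. If $t\in R'$, it uses the prediction of $\mathsf{Learn}(R')$.
3. If $t\notin R'$, it predicts the sign $y$ with the larger value of $\widehat\Phi(V^y)$. An empty set has value $-\infty$.

*Proof of Theorem 1.1.* Run $\mathsf{Learn}([T])$, and first suppose that all estimates are accurate.

*Mistakes.* Consider one copy of the procedure, with $|R|=D>512LB$. Between the starts of consecutive epochs, $\Phi$ falls by at least $1/40$. By Lemma 3.1 there are at most $401L$ epochs, and in each of them $|R'|\le D/B$.

Whenever step 3 is reached, $\Phi(V)\ge\Phi(V_0)-1/20$ and $q_t(V_0)\le1/2$. By Lemma 3.3, a mistake in that step lowers $\Phi$ by at least $\gamma/2$. Over all epochs there are at most $20L/\gamma$ such mistakes.

The worst-case number $M(D)$ of mistakes on a set of size at most $D$ thus satisfies $M(D)\le D$ and
$$M(D)\le8\cdot10^5\,BL^{5/2}+401L\cdot M(D/B).$$
The recursion has depth at most $\log_BT$, so $M(T)=O\bigl(BL^{5/2}(401L)^{\log_BT}\bigr)$. Choosing $\ln B=\sqrt{\ln T\,\ln(401L)}$ gives
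$$M(T)=O\Bigl(L^{5/2}\exp\bigl(2\sqrt{\ln T\,\ln(401L)}\bigr)\Bigr).\tag{4}$$
Since $L\le T$, this has the claimed form.

*Queries.* The objective (2) has the form (1) with $\mu\ge0$. Sufficiently large linear weights force prescribed values of $h$ and $h'$ on any coordinates. The returned pair shows whether those values are feasible. Hence one sample of $Z(V)$, $Z(V^\pm)$ or $Z_t(V)$ costs at most two queries.

We have $|Z(V)|\le\|g\|_1+3D$, so these samples of $Z$ have variance $O(T^2)$. Moreover $1/\gamma=T^{O(1)}$ whenever the potential is used, and only $T^{O(1)}$ estimates are needed. By Chebyshev's inequality, $T^{O(1)}$ fresh samples per estimate make them all accurate with probability at least $1-1/T$. We stop querying if the resulting budget is exceeded. Inaccurate runs add at most one expected mistake. ∎

For $N=2^{\lfloor T^\beta\rfloor}$, the bound (4) is $T^{2\sqrt\beta+5\beta/2+o(1)}$.

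## 5 Sparse perturbations under many tests

In a pair query, one hypothesis can select the linear objective that is applied to the other. A lower bound must therefore handle exponentially many objectives at once, and a union bound over them would be too expensive. The next lemma loses only a polynomial factor.

**Lemma 5.1 (Absorption).** *Let $n$ exceed an absolute constant. Let $P$ be a finite alphabet and $\Theta$ a set of size at most $e^n$. Let $X=(X_t)_{t\le D}$ and $X'=(X'_t)_{t\le D}$ each have independent columns in $P^\Theta$, with laws*
$$X_t\sim(1-\epsilon)\rho_t+\epsilon\mu_t,\qquad X'_t\sim(1-\epsilon)\rho_t+\epsilon\mu'_t.$$
*Assume that $\epsilon\le(\kappa/n)^5$ and that, for all $t$ and $\theta$:*

- *the $\theta$-marginals of $\mu_t$ and $\mu'_t$ coincide;*
- *the $\theta$-marginal of $\rho_t$ gives every symbol probability at least $\kappa>0$.*

*Then for any scores $S_\theta(x)=\sum_t\xi_{\theta,t}(x_{t,\theta})$ with $\xi_{\theta,t}:P\to\mathbb R$,*
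$$\mathbb P\bigl(\max_\theta S_\theta(X)\ge0\bigr)\le\frac{22D}{\kappa}\,\mathbb P\bigl(\max_\theta S_\theta(X')\ge0\bigr)+11e^{-n}.$$

*Proof.* *Step 1: Normalize the scores.* Let $o_{\theta,t}=\max\xi_{\theta,t}-\min\xi_{\theta,t}$. Put $a_{\theta,t}=\min\{1,o_{\theta,t}^2\}$ and $A=(n/\kappa)^4$. Multiplying a score by a positive constant does not affect the statement.

If at least $A$ of the numbers $o_{\theta,t}$ are nonzero, scale $S_\theta$ so that $\sum_ta_{\theta,t}=A$. Otherwise call $\theta$ *short*, and scale $S_\theta$ so that it takes no value in $[-2n,0)$. In both cases $\sum_ta_{\theta,t}\le A$.

*Step 2: Interpolate.* Put $W=\sum_\theta e^{S_\theta}$ and $\varphi(w)=w/(1+w)$. For $u\in[0,1]$, let $\Pi(u)=\mathbb E\varphi(W)$ when column $t$ has law $(1-\epsilon)\rho_t+\epsilon(u\mu_t+(1-u)\mu'_t)$. Then
$$\Pi'(u)=\epsilon\sum_t\mathbb E\bigl[\mathbb E_{\mu_t}\varphi(W)-\mathbb E_{\mu'_t}\varphi(W)\bigr],$$
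where the inner expectations are over column $t$.

Fix $t$ and all other columns. Let $y_\theta$ be the largest value of $e^{S_\theta}$ over the symbol in column $t$, and put $Y=\sum_\theta y_\theta$. Then $W=Y-\Delta$, where $\Delta=\sum_\theta y_\theta\Delta_\theta$. Each $\Delta_\theta$ depends only on the symbol of $\theta$ and lies in $[0,\sqrt{a_{\theta,t}}]$. We have the identity
$$\varphi(W)=\varphi(Y)-\frac{\Delta}{(1+Y)^2}-\frac{\Delta^2}{(1+Y)^2(1+W)}.$$
The linear term has the same mean under $\mu_t$ and $\mu'_t$. By Cauchy–Schwarz, $\Delta^2\le Y\sum_\theta y_\theta a_{\theta,t}$. Therefore
$$\mathbb E_{\mu_t}\varphi(W)-\mathbb E_{\mu'_t}\varphi(W)\le\frac{\sum_\theta y_\theta a_{\theta,t}}{1+Y}\le\frac2\kappa\,\mathbb E_t\frac{\sum_\theta e^{S_\theta}a_{\theta,t}}{1+W}.$$
Here $\mathbb E_t$ averages over the interpolated law of column $t$. The last inequality holds because $W\le Y$ and each symbol has probability at least $\kappa/2$.

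Summing over $t$ gives $\Pi'(u)\le(2\epsilon A/\kappa)\Pi(u)\le\Pi(u)$. If all scores are below $-2n$, then $W\le e^{-n}$. Hence
$$\mathbb P\bigl(\max_\theta S_\theta(X)\ge0\bigr)\le2\Pi(1)\le2e\,\Pi(0)\le2e\Bigl[\mathbb P\bigl(\max_\theta S_\theta(X')\ge-2n\bigr)+e^{-n}\Bigr].\tag{5}$$

*Step 3: Remove the slack.* Form $X''$ from $X'$ by one of two equally likely moves. The first resamples one uniformly chosen column. The second resamples each column independently with probability $\lambda=\kappa/(16n)$. Then $X''$ has the same law as $X'$.

We claim that for each $\theta$, outside an event of probability at most $e^{-2n}$,
$$S_\theta(X')\ge-2n\quad\Longrightarrow\quad\mathbb P\bigl(S_\theta(X'')\ge0\mid X'\bigr)\ge\frac{\kappa}{4D}.\tag{6}$$
If $\theta$ is short, then $S_\theta(X')\ge0$ already, and the first move preserves the score with probability at least $\kappa/2$. Otherwise, call $t$ *large* if $o_{\theta,t}\ge2n$ and *small* if not.

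Suppose that at least $4n/\kappa$ columns are large. Except with probability $(1-\kappa/2)^{4n/\kappa}\le e^{-2n}$, one of them holds a minimizing symbol. The first move changes it to a maximizing symbol with probability at least $\kappa/(2D)$. This gives (6).

Suppose instead that fewer columns are large. Then $\sigma^2:=\sum_{t\text{ small}}o_{\theta,t}^2\ge A/2$. By Hoeffding's inequality, except with probability $e^{-2n}$, the small columns contribute at most $\sigma\sqrt n$ more than their mean. Fix such an $X'$, and let $I$ be the change in their contribution under the second move.

The variable $I$ is a sum of independent terms bounded by $2n$ in absolute value. A resampled column $t$ has score variance at least $\kappa o_{\theta,t}^2/4$. Thus $I$ has standard deviation
$$s\ge\frac{\sigma\sqrt{\lambda\kappa}}2=\frac{\kappa\sigma}{8\sqrt n}\ge\frac{n^{3/2}}{12},$$
and its mean is at least $-\lambda\sigma\sqrt n\ge-s/2$. For large $n$, Berry–Esseen gives $\mathbb P(I\ge2n)\ge1/4$. Independently, no large column is resampled with probability at least $3/4$. The probability in (6) is therefore at least $3/32$, which suffices because $D\ge A$.

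A union bound over the exceptional events in (6) now gives
$$\mathbb P\bigl(\max_\theta S_\theta(X')\ge-2n\bigr)\le\frac{4D}\kappa\,\mathbb P\bigl(\max_\theta S_\theta(X')\ge0\bigr)+e^{-n}.$$
Substituting this into (5) completes the proof. ∎

## 6 Comparison designs for pair queries

### 6.1 Colored classes and list queries

The induction uses a stronger oracle and classes with some extra structure.

A *colored class* is a pair $G=(G^0,G^1)$ of subsets of $\{\pm1\}^r$, with size $|G|=|G^0|+|G^1|$. It is *$\delta$-separated* if any $f\in G^0$ and $f'\in G^1$ are either equal or at distance at least $\delta r$.

A *test* is a triple $(c,c',\xi)$ consisting of two colors and a pair objective. It scores the pairs in $G^c\times G^{c'}$. A list of tests *hits* $G$ if some test gives some pair a nonnegative score. A *list query* returns the test and pair with the highest score, breaking ties by list position and then lexicographically. A pair query to $G^0$ is a list query of length one.

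As in Wu (2026, Lemma 5.1), this tie-breaking rule is implemented by a small additive perturbation that does not depend on the class. We subtract a tiny multiple of the list position and a much smaller multiple of $\sum_t(2^{-t}h_t+2^{-r-t}h'_t)$. We may therefore assume that distinct answers to a query have distinct scores.

### 6.2 Designs

Let $m$ be a sufficiently large integer. The inner classes will have length $r$ and size at most $\nu$, and will be $\delta$-separated with $\delta\le1$. Set
$$n=m^5,\qquad\varepsilon=n^{-6},\qquad\kappa=\frac{\varepsilon\delta}4,\qquad\pi=\Bigl(\frac\kappa{2n}\Bigr)^5,\qquad D=\Bigl\lceil\frac{nr}\pi\Bigr\rceil.\tag{7}$$
Throughout this section we assume that $D\le2^{m/3}$ and $\nu\le e^{m^4}$.

A *design* is a finite set of colored *members*, together with a distribution on *columns*. A column assigns a sign to every member, and its distribution must be invariant under negation. Drawing $D$ independent columns gives each member a string in $\{\pm1\}^D$, and so gives a random colored class. We use the same symbol for a design and this random class.

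The members are partitioned into *frames*, each declared *wide* or *narrow*. The members of a narrow frame are matched into pairs of *partners*. Each member has a *side* in $\{0,1\}$, which will determine the color of the inner hypotheses that it carries. Partners have opposite sides, and wide members have side $0$.

A design is *admissible at age $a$* if the following conditions hold.

- **(A1)** On each frame, the column is nonconstant with probability at most $a\varepsilon$.
- **(A2)** Any two distinct members that are not partners show each of the four sign patterns with probability at least $\kappa(1-\varepsilon)^a$.
- **(A3)** Each narrow frame is independent of the rest of the design. Partners of different colors always receive the same sign.
- **(A4)** A narrow frame has at most $2\nu^2$ members. A wide frame has at most $8(r+1)\nu^6$ members.

Independent unions preserve admissibility. We write $KY$ for the union of $K$ independent copies of $Y$. Ages will never exceed $m$, so $a\varepsilon\le1/2$ and $(1-\varepsilon)^a\ge1/2$.

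**Attaching an inner class.** A *placement* makes three independent choices for each $t\in[D]$. It chooses a uniform index $i(t)\in[r]$, a uniform sign $z_t$, and a type. The type is *label* with probability $\pi$, *repeat* with probability $\varepsilon-\pi$, and *plain* otherwise.

For a member $x$ of side $\sigma$ and a string $f\in G^\sigma$, define
$$(x*f)_t=\begin{cases}z_tf_{i(t)}&\text{if }t\text{ is a label coordinate},\\ x_tf_{i(t)}&\text{if }t\text{ is a repeat coordinate and }x\text{ is narrow},\\ x_t&\text{otherwise.}\end{cases}$$
Give $x*f$ the color of $x$. Let $Y*G$ be the colored class of all these strings. Its randomness comes from $Y$ and from an independent placement.

### 6.3 The closure lemma

**Lemma 6.1 (Closure).** *Let $Y$ be admissible at age $a<m$, with $F\le e^{m^4}$ frames. There is a design $Y'$, admissible at age $a+1$ and with at most $4^mF$ frames, that has the following property. For every $\delta$-separated $G$ with $|G|\le\nu$ and every list $U$ of at most $e^{n/2}$ tests,*
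$$\mathbb P(U\text{ hits }Y*G)\le\mathbb P(U\text{ hits }Y')+e^{-n/2}.$$

*Proof.* A *candidate* consists of a test in $U$ and a choice of $x,x',f,f'$ such that $(x*f,x'*f')$ has the colors of that test. There are at most $e^n$ candidates. We cover them by groups $\Gamma$. For each group we construct a design $Y_\Gamma$, admissible at age $a+1$ and not depending on $G$ or $U$, such that
$$\mathbb P(\text{some candidate in }\Gamma\text{ has score}\ge0)\le2^m\,\mathbb P(U\text{ hits }Y_\Gamma)+11e^{-n}.\tag{8}$$
Each use of Lemma 5.1 below costs a factor of at most $44D/\kappa\le44D^2\le2^{m-1}$. We also use two auxiliary operations.

*Sign removal.* Suppose that the columns are independent and that candidate $\theta$ sees the pattern $\zeta_tv_{t,\theta}W_{t,\theta}$ in column $t$. Here $W_{t,\theta}\in\{\pm1\}^2$, $v_{t,\theta}\in\{\pm1\}$, and $\zeta_t$ is a uniform sign independent of $(v_t,W_t)$. Suppose also that $\mathbb P(v_t\not\equiv1\mid W_t)\le m\varepsilon$.

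Condition on $W$ and apply Lemma 5.1 to the symbols $\zeta_tv_{t,\theta}$ and $\zeta_t$. All their marginals are uniform, and $m\varepsilon\le(2n)^{-5}$. We may therefore delete $v$ at the cost of one use of the lemma.

*Resampling.* Consider a family of pairs of strings with i.i.d. columns. Suppose that all entries of a column are equal outside an event $\mathcal S$ of probability $\omega$. Suppose also that the column law is invariant under negation both on and off $\mathcal S$. Let $\varrho_i$ be the probability that pair $i$ disagrees in a column.

The corresponding *normal frame* has a uniform constant column with probability $1-\omega$. Otherwise its pairs are drawn independently, and pair $i$ has the negation-invariant law with disagreement probability $\varrho_i/\omega$. Members of different pairs show each pattern with probability at least $\omega/4$.

Condition on which columns lie in $\mathcal S$ and on the signs of the other columns. Each pair then has the same law in both families, and hence the same probability $p_i$ of being hit. In the normal frame these events are independent. Since $1-\prod_i(1-p_i)\ge\frac12\min\{1,\sum_ip_i\}$, passing to the normal frame costs a factor of at most $2$. Adding further pairs can only increase its hit probability.

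Call each narrow frame, and each individual wide member, a *unit*. The following four cases cover all candidates.

*Case 1: $x$ and $x'$ lie in different units.* Number the units in binary. A group specifies:

- a bit position at which the two unit numbers differ, and the value of that bit for $x$;
- the sides of $x$ and $x'$;
- the distance $d=d(f,f')$;
- whether both members are wide.

The chosen bit divides the units into *left* units, which include that of $x$, and *right* units. To form $Y_\Gamma$, keep the left members that have the side of $x$ and the right members that have the side of $x'$. No two retained members are partners. Declare all their frames wide, resetting sides to $0$. With probability $\pi$, replace the column by one that equals $z$ on the left and $z'$ on the right. Here $(z,z')$ has the negation-invariant law with $\mathbb P(z\ne z')=d/r$. This design is admissible at age $a+1$.

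For each candidate in the group, the pattern on a label coordinate has the law of $(z,z')$. If both members are wide, repeat coordinates have no effect. Lemma 5.1 then gives (8), with perturbation probability $\pi$ and minimum probability $\kappa/2$.

Otherwise $x$ and $x'$ are independent by (A3). Their pattern is therefore uniform on both plain and repeat coordinates. Apply Lemma 5.1 with perturbation probability $\varepsilon\le(4n)^{-5}$ and minimum probability $1/4$. The law $\mu'_t$ uses the replacement column with probability $\pi/\varepsilon$ and an ordinary column otherwise. This again gives (8).

*Case 2: $x$ and $x'$ are partners and $f=f'$.* Use one group for each narrow frame. Let $Y_\Gamma$ be that frame, with each column replaced by a uniform constant column with probability $\pi$. It remains narrow and is admissible at age $a+1$.

Realize its column $y_t$ by overwriting the original column with $z_t$ on label coordinates. Write $y_t=\zeta_t\bar y_t$, where $\zeta_t$ is its first entry. A candidate sees $\zeta_tv_{t,\theta}\,(\bar y_t(x),\bar y_t(x'))$, where $v_{t,\theta}$ equals $1$ on plain coordinates and $f_{i(t)}$ elsewhere.

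If $\bar y_t$ is nonconstant, then $t$ is not plain with conditional probability at most $\varepsilon$. If $\bar y_t$ is constant, this probability is at most $2\varepsilon$ by (A1). Sign removal gives (8).

*Case 3: $x\ne x'$ lie in one narrow frame, and Case 2 does not apply.* Use one group for each narrow frame. Let $\mathcal S$ be the event that the coordinate is not plain or that the frame's column is nonconstant. Its probability $\omega$ lies in $[\varepsilon,(a+1)\varepsilon]$.

The disagreement probability $\varrho$ of $(x*f,x'*f')$ depends only on $x$, $x'$ and $d=d(f,f')$. If the members are not partners, plain coordinates give $\varrho\ge2\kappa(1-\varepsilon)^{a+1}$.

If they are partners, then $f$ and $f'$ are distinct and have opposite colors, so $d\ge\delta r$. Coordinates that are not plain and on which the frame is constant then give $\varrho\ge\varepsilon\delta/2=2\kappa$.

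Let $Y_\Gamma$ be the normal frame with $\nu^2$ pairs for each triple $(x,x',d)$, where we require $d\ge\delta r$ for partners. Color these pairs like $(x,x')$ and declare the frame wide. The bounds on $\omega$ and $\varrho$ give (A1) and (A2). The frame has at most $2(2\nu^2)^2(r+1)\nu^2$ members, as (A4) requires. Resampling gives (8).

*Case 4: $x=x'$.* A group specifies the frame, the color of $x$, and $d=d(f,f')$. On label coordinates put $\zeta_t=z_t$ and $v_{t,\theta}=1$. Elsewhere let $\zeta_t$ be the first entry of the frame's column, and put $v_{t,\theta}=\zeta_tx_t$.

The candidate sees $\zeta_tv_{t,\theta}W_{t,\theta}$, where $W_{t,\theta}$ is either $(f_{i(t)},f'_{i(t)})$ or $(1,1)$. Which of the two occurs depends on the type of $t$, but not on the choice of $x$ within the frame. By (A1), sign removal applies.

What remains is a family of at most $\nu^2$ pairs, indexed by $(f,f')$. All their entries agree on plain coordinates. Each pair has disagreement probability $\varepsilon d/r$ if the frame is narrow, and $\pi d/r$ if it is wide.

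Let $Y_\Gamma$ be the normal frame with $\omega=\varepsilon$ and $\nu^2$ such pairs. Give every member the color of $x$. Declare the frame narrow, with its pairs as partners. It is admissible at age $a+1$, and resampling gives (8).

*Combining the groups.* Case 1 has $O(rm^4)$ groups, each with at most $F$ frames. The other cases have $O(rF)$ groups, each with one frame. For large $m$, the numbers of groups and of frames are both at most $2^mF/n$.

Let $Y'$ be the independent union of $2^mn$ copies of every $Y_\Gamma$, and put $b=2^m\sum_\Gamma\mathbb P(U\text{ hits }Y_\Gamma)$. Then
$$\mathbb P(U\text{ hits }Y')\ge1-e^{-nb}\ge\min\{1,b\}-e^{-n}.$$
Summing (8) shows that $\mathbb P(U\text{ hits }Y*G)\le\min\{1,b\}+11\cdot2^mFe^{-n}$. The two error terms total at most $e^{-n/2}$. ∎

## 7 Recursive amplification

Let $m$ be sufficiently large and let $J\le\log_7m$. With $\varepsilon$ as in (7), define
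$$\delta_\ell=(\varepsilon/8)^\ell,\qquad N_0=4,\qquad N_\ell=2^{5m^2}N_{\ell-1}^7,\qquad\Lambda_\ell=2^{2(J-\ell)m^3}.$$
For $\ell\le J$ we have $\log N_\ell\le7^\ell m^2\le m^3$.

**Proposition 7.1.** *There is an absolute constant $C_1$ such that the following holds for $0\le\ell\le J$. There is a distribution over triples consisting of*

- *a $\delta_\ell$-separated colored class $G$ of size at most $N_\ell$ on $r_\ell\le m^{C_1\ell^2}$ coordinates,*
- *a target $u\in G^0\cap G^1$, and*
- *a sequence of $m^\ell$ distinct instances,*

*on which every learner making at most $2^m$ list queries, each of length at most $\Lambda_\ell$, makes at least $(1/2-\ell/m)\,m^\ell$ expected mistakes.*

*Proof.* For $\ell=0$, take one coordinate, $G^0=G^1=\{\pm1\}$, and a uniform target.

For $\ell\ge1$, use Section 6 with $r=r_{\ell-1}$, $\nu=N_{\ell-1}$ and $\delta=\delta_{\ell-1}$, and put $r_\ell=D$. By (7), $r_\ell\le m^{O(\ell)}r_{\ell-1}$. This gives the bound on $r_\ell$. Since $\ell\le\log_7m$, it also gives the standing assumption $D\le2^{m/3}$.

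*Part I: The construction.* Let $K=4^m-1$. Let $Y_m$ be a single narrow frame consisting of two always equal partners with different colors. Using Lemma 6.1, define
$$Y_{j-1}=\bigl((K+1)Y_j\bigr)'\qquad(j=m,\dots,2).$$
Then $Y_j$ is admissible at age $m-j$ and has at most $16^{m(m-j)}$ frames. It contains both colors, because Case 2 retains every narrow frame.

The problem has $m$ steps. The *data of step $j$* consist of a level-$(\ell-1)$ problem with class $G_j$ and target $u_j$, a placement, and a sample of $KY_j$. All of these are drawn independently.

Let $C_j=(KY_j)*G_j$. Let $O_j$ be the map that overwrites each label coordinate $t$ of step $j$ with $z_t\,u_{j,i(t)}$. Let $H_{m+1}$ be an independent sample of $Y_m$, that is, one uniform string $x^\star$ carrying both colors. Define
$$H_j=C_j\cup O_j(H_{j+1})\qquad(j=m,\dots,1).$$
The new class is $H_1$, and its target is $O_1\cdots O_m(x^\star)$. Counted with multiplicity, its size is at most
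$$2+m\cdot16^{m^2}\cdot8(r+1)\nu^7\le N_\ell.$$

In step $j$ we follow the instance sequence of the $j$th inner problem. When it presents $i$, we present the first label coordinate $t$ of step $j$ that has $i(t)=i$ and is not a label coordinate of an earlier step. Its label is $z_tu_{j,i}$. If no such coordinate exists, we present a dummy instance with label $u_{j,i}$. Part V removes this possibility.

*Part II: The later steps are dominated by one design.* We use two observations.

First, fix a colored class $W$ and a map $O$ that overwrites fixed coordinates with fixed values. Let $X$ be any colored class, and consider the pairs in $W\cup O(X)$ that involve $O(X)$. Their scores under a list $U$ are the scores on $X$ of a list of length at most $(1+2|W|)|U|$, which does not depend on $X$. To obtain that list, substitute the overwritten values. For a pair with one string in $W$, also substitute that string, which gives a test that ignores one of its arguments.

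Second, condition on the data of step $j$ and draw a fresh sample of $Y_j$. Then
$$O_j(Y_j)\ \text{ has the same law as }\ \{x*u_j:x\in Y_j\}\subseteq Y_j*G_j.\tag{9}$$
The inclusion holds because $u_j$ has both colors. The two classes differ only by negating the narrow frames on certain repeat coordinates. By (A3), this does not change the law.

We claim that, for every list $U$ of length at most $e^{n/2}(3N_\ell)^{j-m}$,
$$\mathbb P(U\text{ hits }H_{j+1})\le\mathbb P(U\text{ hits }Y_j)+(m-j)e^{-n/2}.\tag{10}$$
This is immediate for $j=m$. To pass from $j$ to $j-1$, condition on the data of step $j$. By the first observation and (10), we may replace $H_{j+1}$ inside $H_j$ by a fresh sample of $Y_j$, at an additive cost of $(m-j)e^{-n/2}$. By (9), the resulting class is hit with probability at most that of $((K+1)Y_j)*G_j$. Now apply Lemma 6.1, conditioning only on $G_j$. This proves the claim.

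*Part III: Coupling with a reference execution.* Fix a learner. In the *reference execution*, queries during step $j$ are answered from
$$W_j=\bigcup_{i\le j}O_1\cdots O_{i-1}(C_i).$$
Through step $j$, this execution depends only on the learner's coins and the data of steps $1,\dots,j$.

Say that step $j$ *leaks* if one of its reference answers is beaten in the full class $H_1=W_j\cup O_1\cdots O_j(H_{j+1})$. If no step leaks, the reference and actual executions coincide.

Condition on the coins and on the data through step $j$. Scores take finitely many values, so beating a fixed answer is a hit after a shift of the constant term. By the first observation, step $j$ leaks exactly when a certain list of length at most $2^m\Lambda_\ell\cdot3N_\ell$ hits $H_{j+1}$. Inequality (10) applies to this list, because
$$2^m\Lambda_\ell(3N_\ell)^m=e^{O(m^4)}\le e^{n/2}.$$
Now use (9) and average over the conditioning. Up to an error of $me^{-n/2}$, the leak probability is at most the probability that attaching a $(K+1)$st copy of $Y_j$ to $C_j$ changes the reference transcript of step $j$.

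Run that step with all $K+1$ copies. Each answer is supplied by at most two copies. Deleting a copy that supplies no answer leaves the whole transcript unchanged. So at most $2\cdot2^m$ copies have the property that deleting them changes the transcript. The copies are exchangeable, and therefore
$$\mathbb P(\text{step }j\text{ leaks})\le\frac{2\cdot2^m}{K+1}+me^{-n/2}\le2^{2-m}.\tag{11}$$

*Part IV: Simulating one step with the inner oracle.* A learner for level $\ell-1$ can simulate step $j$ of the reference execution. It samples the earlier steps, the placement of step $j$, and $KY_j$ by itself.

For fixed members $x,x'$, the pattern of $(x*f,x'*f')$ at coordinate $t$ is a function of $(f_{i(t)},f'_{i(t)})$. This remains true after the earlier overwriting maps are applied. An outer test applied to these two members is therefore an inner test, whose colors are their sides. The same holds for a pair in which one string is a known element of $W_{j-1}$. Pairs of known strings can be scored directly.

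Each outer query thus costs one inner query of length at most $\Lambda_\ell N_\ell^2\le\Lambda_{\ell-1}$. Predictions and labels are translated by the known signs $z_t$. By induction, step $j$ contributes at least $(1/2-(\ell-1)/m)\,m^{\ell-1}$ expected mistakes to the reference execution. By (11), the actual execution makes at least
$$\Bigl(\frac12-\frac{\ell-1}m-m2^{2-m}\Bigr)m^\ell\tag{12}$$
expected mistakes.

*Part V: Separation and conditioning.* For given $j$ and $i$, each coordinate is eligible for presentation with probability at least $\pi/(2r)$. A dummy instance is therefore needed with probability at most $mre^{-n/2}$.

Next condition on all the inner problems. The columns of $H_1$ are then i.i.d. Consider two of its strings with different colors, other than the two copies of $x^\star$.

- Suppose that they come from different steps, counting $x^\star$ as step $m+1$. They are independent on coordinates that are plain in every step, so they disagree in a column with probability at least $1/4$.
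- Suppose that they come from the same step and their members are not partners. By (A2), they disagree with probability at least $2\kappa(1-\varepsilon)^{2m}\ge\kappa$.
- Suppose that their members are partners. The two member strings are equal by (A3). Either the inner strings are equal, and so are the outer strings, or the inner strings are at distance at least $\delta r$. In the latter case the disagreement probability is at least $\varepsilon\delta(1-\pi)^m\ge\kappa$.

By a Chernoff bound, $H_1$ is $(\kappa/2)$-separated except with probability $N_\ell^2e^{-\kappa D/8}\le N_\ell^2e^{-n}$. Moreover, $\kappa/2=\delta_\ell$.

Condition on separation and on the absence of dummy instances. Any learner for the conditioned distribution can be run on the unconditioned one. Since there are $m^\ell$ rounds, conditioning lowers (12) by at most $m^\ell$ times the failure probability. For large $m$, this probability and $m2^{2-m}$ sum to at most $1/m$. ∎

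*Proof of Theorem 1.2.* Take
$$m=\bigl\lfloor(\log N)^{1/4}\bigr\rfloor,\qquad J=\Bigl\lfloor\min\Bigl\{\log_7m,\ \sqrt{\frac{\log T}{C_1\log m}}\Bigr\}\Bigr\rfloor.$$
Since $m\ge(\log T)^2-1$, we have $T^C\le2^m$ for large $T$. We also have $r_J\le T$ and $N_J\le2^{m^3}\le N$.

Suppose that $J\ge1$. Use the class $G^0$ from Proposition 7.1 at level $J$, padded to length $T$ with constant coordinates. A pair query is a list query of length $\Lambda_J=1$. The learner therefore makes at least $m^J/4$ expected mistakes, and
$$J\log m=\Omega\bigl(\min\{(\log m)^2,\sqrt{\log T\log m}\}\bigr).$$

If $J=0$, then $\log m>(\log T)/C_1$. A full cube on $m$ coordinates with a uniform target forces $m/2$ expected mistakes, and $\log m\ge\sqrt{\log T\log m/C_1}$.

In both cases $\log m=\Theta(\log\log N)$, which gives the stated bound. Averaging yields a fixed class, target and order. ∎

## 8 Related work

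**Oracle complexity of online prediction.** Hazan and Koren (2016) proved lower bounds for online learning with an optimization oracle. Attias, Hanneke and Ramaswami (2025) studied tradeoffs between mistakes and oracle calls, including in the transductive setting. Wu (2026) proved the polynomial-query lower bound for weighted ERM.

We take three ideas from Wu's paper: attaching later problems only to the realized target, coupling with a reference execution, and breaking ties by a perturbation. His analysis uses hypercontractivity and a fixed set that meets all large halfspaces. Lemmas 5.1 and 6.1 play the corresponding roles here.

**Optimization over pairs.** Penalizing disagreement between two predictors is the basis of co-regularization (Sindhwani, Niyogi and Belkin, 2005). Deng, Hsu and Liu (2024) use an oracle that optimizes jointly over a group and a hypothesis. Their purpose is to avoid enumerating groups in online multi-group learning.

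**Perturbation potentials.** Expected optima of random objectives underlie random playout (Cesa-Bianchi and Shamir, 2011; Rakhlin, Shamir and Sridharan, 2012). The reward and penalty in (2) resemble the offset Rademacher complexity of Liang, Rakhlin and Sridharan (2015). Buzaglo and Hazan (2026) bound the disagreement region of nearly leading hypotheses to control regret with stochastic inputs; Lemma 3.1 bounds a related region for pairs. Lemma 3.2 is a winner-gap estimate in the tradition of Mulmuley, Vazirani and Vazirani (1987) and Beier and Vöcking (2006).

**Comparison and sampling arguments.** Step 2 of Lemma 5.1 is a Lindeberg interpolation for a smoothed maximum, as in Chatterjee (2006) and Chernozhukov, Chetverikov and Kato (2013). Invariance principles for intersections of halfspaces, with additive error, were developed by Harsha, Klivans and Meka (2012) and O'Donnell, Servedio and Tan (2022). We need a multiplicative comparison because our hit probabilities are exponentially small. The exchangeability argument for (11) is the sampling lemma of Gärtner and Welzl (2001), applied to an oracle transcript.

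## 9 Discussion and open problems

The square-root barrier for ERM depends on hypotheses being fitted one at a time. A uniform disagreement penalty between two hypotheses, on a chosen set of instances, makes the mistake bound subpolynomial whenever $\log N=T^{o(1)}$. When the order is unknown, the pair oracle still falls short of halving: Theorem 1.2 excludes every bound polynomial in $\log N$ and $\log T$.

**Remark 9.1 (Larger budgets).** The proof of Theorem 1.2 allows up to $2^{\lfloor(\log N)^{1/4}\rfloor}$ queries. It also allows penalties of either sign in (1). In the range where our bounds match, neither these extra queries nor rewards for disagreement improve on Theorem 1.1 by more than a constant factor in the exponent.

**Open questions.** Our lower bound scatters the label coordinates of every step throughout the domain, so it does not apply when the order is announced. We do not know whether a known order permits fewer mistakes than Theorem 1.1. For $\log\log N=o((\log T)^{1/3})$, the factor $7$ in the class-size recurrence leaves a gap between our bounds. Finally, we have not determined the optimal constant multiplying $\sqrt\beta$, or the optimal rate for three jointly trained hypotheses.
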